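# Cumulative Gaps Suffice for Logarithmic Regret in Episodic MDPs with Known Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns episodic Markov Decision Processes (MDPs) with known transition and bandit feedback. Existing best-of-both-worlds bounds give $O(\log T)$ regret over $T$ episodes only when one policy is ahead in essentially every episode. We show that being ahead in *cumulative* loss is enough. A single parameter-free algorithm has minimax optimal regret against adaptive adversaries, satisfies the adaptive bound of Jin and Luo with smaller coefficients, and has $O(\log T)$ regret whenever some policy keeps a linear cumulative lead. This covers periodic losses, dependent losses, and stochastic losses with a linear amount of corruption, where earlier bounds are of order $\sqrt T$. The algorithm is Follow-the-Regularized-Leader with an optimistic estimator and a penalty that slowly takes the optimism back. The penalty creates a negative regret term that replaces the missing per-episode gap.

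## 1 Introduction

In an episodic MDP with state set $S$, action set $A$ and horizon $L$, a learner runs one policy per episode and sees the losses along its own trajectory. It competes with the best fixed policy over $T$ episodes. We assume that the transition is known.

For adversarial losses, the minimax regret is of order $\sqrt{L|S||A|T}$ [20]. Jin and Luo [8] gave the first algorithm that attains this rate up to logarithms and also has $O(\log T)$ regret for stochastic losses. Their main theorem is an adaptive bound. Under a per-episode gap condition violated by a total amount $C$, it yields regret $O(U+\sqrt{UC})$ with $U=O(\log T)$. Later work reduced $U$ and changed the feedback model or the algorithm [4, 6, 7, 13], but kept this condition and this form.

The condition is fragile. If the best policy is bad in one episode out of a hundred, then $C$ is linear in $T$ and the bound is no better than $\sqrt T$. Yet that policy may be far ahead of all others at all times. This leads to the question: *is a gap in the cumulative losses enough for logarithmic regret?*

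We prove that it is. Our main theorem holds for every loss sequence. It adds to the bound of [8] a third option, in which episode $t$ is charged according to the gaps of the losses *averaged over episodes $1,\dots,t-1$*. Suppressing instance-dependent factors, the consequences are as follows.

| Losses | Earlier bounds [7, 8, 13] | This paper |
|---|---|---|
| adversarial | $\sqrt T$ | $\sqrt T$ |
| i.i.d. | $\log T$ | $\log T$ |
| total corruption $C$ | $\log T+\sqrt{C\log T}$ | $\log T+\sqrt C$ |
| corruption at a linear rate below the gap | $\sqrt T$ | $\log T$ |
| dependent, with constant mean and linear variance growth | $\sqrt T$ | $\log T$ |
| adversarial, with a cumulative gap from episode $t_0$ on | $\sqrt T$ | $\log T+\sqrt{t_0}$ |

In the last four rows, the coefficient of $\log T$ exceeds the i.i.d. one by a polylogarithmic factor that does not depend on $T$.

**Techniques.** We run Follow-the-Regularized-Leader (FTRL) over occupancy measures [20] with the $1/2$-Tsallis entropy [7, 21]. Our estimator uses implicit exploration [10, 16], tuned separately for each state-action pair so that the accumulated optimism has the size of the accumulated noise. We then return part of this optimism as a small penalty in every episode. If the learner strays from a policy with a large cumulative lead, the estimates must be noisy on the pairs where the two differ. The penalty on those pairs is then large, and it enters the regret with a negative sign.

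Obtaining negative terms from rarely played actions is an idea of [1, 12]. Spending a lead over a competitor to gain safety appears in different forms in [2, 3, 11]. Our stability bound adapts the loss shifting of [7]. The new ingredients are the penalty schedule and the inequality that turns a cumulative gap into a per-episode one (Lemma 9).

**Related work.** For known transition, Jin, Huang and Luo [7] improve $U$ to
$$\Big(L^4\sum_{s,\,a\ne\pi^\star(s)}\frac1{\Delta(s,a)}+\frac{L|S|}{\Delta_{\min}}\Big)\log T.$$
Li, Tsuchiya and Yamanishi [13] obtain $L^2\sum\log T/\Delta(s,a)$ and data-dependent bounds, with an extra $\sqrt{\log T}$ factor in the worst case. Policy optimization is treated in [4] and aggregate feedback in [6]. None of these results covers cumulative gaps.

For multi-armed bandits, Seldin and Slivkins [17] introduced the adversarial regime with a gap and the moderately contaminated regime, and proved bounds of order $\log^3T$ in both. Zimmert and Seldin [21] asked whether Tsallis-INF has logarithmic regret there. We modify the algorithm, so we do not address that question as posed. With full information, Hedge adapts to cumulative gaps [15].

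For corrupted bandits, Masoudian and Seldin [14] refine the term $\sqrt{C\log T}$, and Ito [5] shows that order $\sqrt C$ is necessary. Sharper corruption terms for linear bandits appear in [19, 22], including one free of $\log T$ in [22].

## 2 Preliminaries

The states form layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and the known transition moves from each layer to the next. We assume $|A|\ge2$ and $T\ge 2$, and we discard states that no policy can reach. Let $X=(S\setminus\{s_L\})\times A$, and write $i,j$ for its elements.

Let $\mathcal F_{t-1}$ be the history before episode $t$. Based on $\mathcal F_{t-1}$, the learner picks a policy $\pi_t$ and the environment picks a possibly random loss $\ell_t:X\to[0,1]$. A trajectory is then drawn from $\pi_t$, independently of the environment's choices in this episode. The learner observes $\ell_t$ on the $L$ visited pairs. We write $\mathbb I_t(i)$ for the indicator that $i$ is visited, and $\mathbb E_t$ for the expectation over this trajectory only.

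**Occupancy measures.** Let $q^\pi(i)$ be the probability that policy $\pi$ visits $i$. These vectors form a polytope $\Omega$, and $q\in\Omega$ is realized by the policy $\pi(a|s)\propto q(s,a)$ [20]. Every $q\in\Omega$ has $\sum_iq(i)=L$. With $q_t=q^{\pi_t}$, define
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle q_t-q^\pi,\ell_t\rangle,\qquad \mathrm{Reg}_T=\max_\pi \mathrm{Reg}_T(\pi).$$
The maximum is attained by a deterministic policy $\mathring\pi$.

**More notation.** Fix a deterministic policy $\pi$. Let $X_\pi=\{(s,a)\in X:a\ne\pi(s)\}$ and $m_\pi(q)=\sum_{i\in X_\pi}q(i)$. For $i=(s,a)$, let $i^\pi=(s,\pi(s))$. For $v:X\to\mathbb R$, let $Q^\pi_v(i)$ be the expected total of $v$ along a trajectory that starts with $i$ and then follows $\pi$. The performance difference lemma [9] states that for all $q\in\Omega$,
$$\langle q-q^\pi,v\rangle=\sum_{i\in X_\pi}q(i)\big(Q_v^\pi(i)-Q_v^\pi(i^\pi)\big).\tag{1}$$

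A *gap function* for $\pi$ is a map $\Delta:X_\pi\to(0,\infty)$, extended by zero to $X$. We set $\Delta_{\min}=\min\{1,\min_{X_\pi}\Delta\}$. We say that a loss $\mu$ *has gaps* $(\pi^\star,\Delta)$ if $\Delta(i)=Q_\mu^{\pi^\star}(i)-Q_\mu^{\pi^\star}(i^{\pi^\star})>0$ on $X_{\pi^\star}$.

From here on, $c$ and $O(\cdot)$ hide only absolute constants, and $c$ may change from line to line.

### 2.1 Conditions on loss functions

**Per-episode gaps.** The condition of [8] asks for a deterministic policy $\pi^\star$, a gap function $\Delta$ for it, and $C\ge0$ such that
$$\mathbb E\sum_{t=1}^T\langle q_t'-q^{\mathring\pi},\ell_t\rangle\ \ge\ \mathbb E\sum_{t=1}^T\langle q'_t,\Delta\rangle-C\tag{2}$$
for all sequences of $\mathcal F_{t-1}$-measurable $q_t'\in\Omega$.

**Cumulative gaps.** To discount sampling noise, fix any decomposition $\ell_t=\mu_t+\xi_t$ in which $\xi_t$ is chosen together with $\ell_t$, $\|\xi_t\|_\infty\le1$, and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. The choice $\xi_t=0$ is always allowed, and the learner never needs the decomposition. We say that $\pi$ *leads by $\Delta$ after $n\ge1$ episodes* if
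$$\sum_{t=1}^n\langle q-q^\pi,\mu_t\rangle\ \ge\ n\langle q,\Delta\rangle\qquad\text{for all }q\in\Omega.\tag{3}$$
By (1), this holds whenever the average loss $\frac1n\sum_{t\le n}\mu_t$ has gaps at least $\Delta$ with optimal policy $\pi$.

For example, consider a two-armed bandit whose loss vectors repeat the pattern $(0,1),(0,1),(1,0)$. The first arm leads by $1/3$ after every $n$. In contrast, choosing the better arm in each episode shows that (2) requires $C\ge\lfloor T/3\rfloor$.

**Stochastic losses with corruption.** Let $\mu$ have gaps $(\pi^\star,\Delta)$, and measure the corruption up to episode $n$ by
$$C_n=2\sum_{t=1}^n\sum_{k<L}\max_{s\in S_k,\,a}|\mu_t(s,a)-\mu(s,a)|.$$
In the usual model, a fresh sample $\ell'_t$ with mean $\mu$ is drawn and then altered to $\ell_t$. Taking $\xi_t=\ell_t'-\mu$ gives $\mu_t-\mu=\ell_t-\ell'_t$, so $C_T$ is the corruption measure of [8].

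### 2.2 FTRL and self-bounding regret

Our bounds hold for both of the following choices of coefficients, and the algorithm depends on neither:
$$(B,D)=\big(L^2,\sqrt{L|S|}\big)\qquad\text{or}\qquad(B,D)=\big(1,L^{5/6}\sqrt{|S|}\big).$$
Fix one of them and define
$$\Gamma_\pi(q)=B\sum_{i\in X_\pi}\sqrt{q(i)}+D\sqrt{m_\pi(q)},\qquad V(\Delta)=\sum_{i\in X_\pi}\frac{B^2}{\Delta(i)}+\frac{D^2}{\Delta_{\min}}.$$
Note that $V(\Delta)\ge L|S|/\Delta_{\min}\ge2$. By the Cauchy–Schwarz inequality,
$$\Gamma_\pi(q)\le\sqrt{2V(\Delta)\langle q,\Delta\rangle}.\tag{4}$$

The self-bounding argument [8, 18, 21] starts from a regret bound of the form $\sum_t\mathbb E\,\Gamma_{\pi^\star}(q_t)/\sqrt t$. It applies (4), and then uses (2) to bound $\mathbb E\sum_t\langle q_t,\Delta\rangle$ by the regret plus $C$. The last step is unavailable under (3), because deviating from $\pi^\star$ can be profitable in many episodes. We will instead make a multiple of $-\langle q_t,\Delta\rangle$ appear in the regret bound itself.

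## 3 Algorithm and Main Results

Let $f(x)=x/\log^2(e/x)$ for $x\in(0,1]$.

> **Algorithm 1: FTRL with Tsallis entropy and leaking optimism**
>
> Initialize $\sigma_1(i)=1$ for all $i\in X$. For $t=1,2,\dots$:
>
> 1. Set $b_t(i)=\frac1{16}f\big(\sigma_t(i)/t\big)$ and $\widehat L_t=\sum_{\tau<t}\widehat\ell_\tau+\sum_{\tau\le t}b_\tau$.
> 2. Compute $q_t=\arg\min_{q\in\Omega}\ \langle q,\widehat L_t\rangle-2\sqrt t\sum_i\sqrt{q(i)}$.
> 3. Run the policy $\pi_t(a|s)\propto q_t(s,a)$.
> 4. Set $\widehat\ell_t(i)=\dfrac{(1+\ell_t(i))\,\mathbb I_t(i)}{q_t(i)+1/\sigma_t(i)}$.
> 5. Set $g_t(i)=\dfrac1{1+q_t(i)\sigma_t(i)}$ and $\sigma_{t+1}(i)=\sigma_t(i)+g_t(i)$.

Each episode requires one convex program over $\Omega$. Its solution is strictly positive, since $\Omega$ contains a strictly positive point and the square root has infinite slope at zero.

Adding $1$ to every loss does not change the regret. It ensures that $\widehat\ell_t$ underestimates $1+\ell_t$ by between $g_t$ and $2g_t$ in expectation, so $\sigma_t$ records the accumulated optimism. The same $\sigma_t$ bounds the jumps and the standard deviation of the cumulative estimate.

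The penalty $b_t$ returns the optimism. The rate $\sigma_t/t$ would be ideal for the analysis, but its sum over time can exceed $\sigma_t$ by an unbounded factor. The logarithm in $f$ keeps the total penalty below $\sigma_t/8$.

### 3.1 Main Results

For $t\ge2$, let $V_t(\pi)$ be the infimum of $V(\Delta)$ over all $\Delta$ such that $\pi$ leads by $\Delta$ after $t-1$ episodes. Set $V_t(\pi)=\infty$ if there is no such $\Delta$ or if $t=1$. This is a random variable determined by $\mu_1,\dots,\mu_{t-1}$.

**Theorem 1.** *For every environment, every decomposition $\ell_t=\mu_t+\xi_t$ as above, and all deterministic policies $\pi$ and $\pi'$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi)\le c\sum_{t=1}^T\mathbb E\min\left\{\frac{\Gamma_{\pi'}(q_t)+D\sqrt{m_{\pi'}(q^\pi)}}{\sqrt t}+\frac{L|S|}t,\ \ \sqrt{\frac{L|S||A|}{t}},\ \ \frac{V_t(\pi)\log^3\big(|A|V_t(\pi)\big)}{t}\right\}.\tag{5}$$

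With $\pi=\mathring\pi$, the first two entries recover the main theorem of [8], whose coefficients are $B=L^{5/2}+L\sqrt{|A|}$ and $D=\sqrt{L|S||A|}$. The third entry is new. It does not involve the learner's iterates, and it needs no assumption on any single episode.

In the corollaries, $V=V(\Delta)$. The first two show that the known guarantees are retained.

**Corollary 2.** *For every environment, $\mathrm{Reg}_T=O(\sqrt{L|S||A|T})$.*

**Corollary 3.** *Under (2), $\mathrm{Reg}_T=O(V\log T+\sqrt{VC\log T})$.*

The first choice of $(B,D)$ gives the bound of [7]. When all gaps equal $\Delta\le1$, the second gives $V=O(|S|(|A|+L^{5/3})/\Delta)$, compared with $L^2|S||A|/\Delta$ in the range-based bound of [13]. The bound of [13] can be smaller when a few gaps are far below the rest.

The remaining corollaries use the third entry.

**Corollary 4 (cumulative gaps).** *Let $t_0\ge1$ be an integer. Suppose that, almost surely, $\pi^\star$ leads by $\Delta$ after $n$ episodes for all $t_0\le n\le T$. Then*
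$$\mathrm{Reg}_T=O\Big(\sqrt{L|S||A|t_0}+V\log^3(|A|V)\log T\Big).$$

The adversary may be adaptive, and the learner knows none of $t_0$, $\pi^\star$ and $\Delta$. The order $\log T$ is necessary because i.i.d. losses are a special case. The first term is also necessary. An adversary can play a minimax-hard sequence for $\lfloor t_0/2\rfloor$ episodes and afterwards charge a unit loss exactly for deviations from that sequence's optimal policy.

**Corollary 5 (linear corruption).** *In the corrupted setting, suppose that almost surely $C_n\le C+\rho\,n\Delta_{\min}$ for all $n\le T$, where $0\le\rho<1$. With $V_\rho=V/(1-\rho)$,*
$$\mathrm{Reg}_T=O\Big(V_\rho\log^3(|A|V_\rho)\log T+\sqrt{V_\rho\,C\log|A|}\Big).$$

For instance, the regret remains logarithmic if a fraction $\Delta_{\min}/(4L)$ of every prefix of episodes is replaced by arbitrary losses. At $\rho=1$, the corruption can already erase the gap of a two-armed bandit. For $\rho=0$, the cost of corruption has no factor depending on $T$.

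**Corollary 6 (dependent losses).** *Let the losses be drawn in advance from a process with constant mean $\mu$, where $\mu$ has gaps $(\pi^\star,\Delta)$. Suppose that $\mathrm{Var}\big(\sum_{t\le n}\ell_t(i)\big)\le\kappa n$ for all $i$ and $n$, where $\kappa\ge1$. Then*
$$\mathrm{Reg}_T=O\Big(V\log^3(|A|V)\log T+\sqrt\kappa\,L^{3/2}|S||A|/\Delta_{\min}\Big).$$

This includes losses driven by a stationary, ergodic, finite Markov chain.

## 4 Analysis Sketch

Let $u=q^\pi$ and $H(q,u)=\sum_i\sqrt{|q(i)-u(i)|}$. Complete proofs are in the appendices.

**First step.** We bound the regret by a stability term, a term $H(q_t,u)/\sqrt t$, and the negative term $-\langle|q_t-u|,b_t\rangle$ (Lemma 7). The absolute value is essential. Where $q_t(i)<u(i)$, the penalty works against the learner, and we show that earlier optimism about $i$ pays for it twice over. This must hold for every value of $u(i)\in[0,1]$, since an optimal policy may visit a pair only rarely.

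**Second step.** We bound stability and $H(q_t,u)$ in terms of $\Gamma_\pi(q_t)$ (Lemma 8). We shift only the losses of pairs that have large occupancy and are little affected by deviations from $\pi$. This removes the need for a log-barrier.

**Third step.** We show that $\widehat L_t(i)$ has error of order $\sigma_t(i)$, up to a random logarithmic factor (Lemma 13). A union bound over time would cost an extra $\log T$. We avoid it by keeping this factor random and controlling its moments.

**Fourth step.** Optimality of $q_t$ and the lead (3) bound $\langle q_t,\Delta\rangle$ by $H(q_t,u)/\sqrt t$ and the estimation error. Pairs with small $\sigma_t(i)/t$ cannot hide the gap. On the other pairs, the error divided by $t$ is at most $b_t(i)$ times a polylogarithmic factor. The negative term therefore dominates a multiple of $\langle q_t,\Delta\rangle$ (Lemma 9), and (4) finishes the argument within each episode.

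## 5 Conclusion

Logarithmic regret in episodic MDPs with known transition needs only a cumulative gap, and this is compatible with minimax optimal worst-case regret. We do not know whether the factor $\log^3(|A|V)$ can be removed. The bound also requires a strict lead at every state. Ties and unknown transitions under cumulative gaps are left open.

## Appendix A: Proof of Theorem 1 and its corollaries

Let $F_t$ be the objective minimized in step 2 of Algorithm 1. Define
$$G_t(q)=F_t(q)+\langle q,\widehat\ell_t\rangle,\qquad \mathrm{stab}_t=G_t(q_t)-\min_{\Omega}G_t.$$
The function $H$ satisfies the triangle inequality, and $H\le\sqrt{2L|S||A|}$ on $\Omega\times\Omega$ by Cauchy–Schwarz.

The theorem follows from three lemmas, proved in Appendices B, C and D.

**Lemma 7 (Regret decomposition).** *For every fixed $u\in\Omega$,*
$$\mathbb E\sum_{t=1}^T\langle q_t-u,\ell_t\rangle\le\mathbb E\sum_{t=1}^T\mathcal R_t,\qquad \mathcal R_t=\mathbb E_t[\mathrm{stab}_t]+\frac{30H(q_t,u)}{\sqrt t}-\langle|q_t-u|,b_t\rangle.$$

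**Lemma 8 (Stability).** *Let $\pi$ be deterministic.*

*(a) Every $q\in\Omega$ satisfies $\|q-q^\pi\|_1\le3Lm_\pi(q)$ and $H(q,q^\pi)\le2\Gamma_\pi(q)$. If $q$ comes from a deterministic policy, then $H(q,q^\pi)\le3D\sqrt{m_\pi(q)}$.*

*(b) For every $t$,*
$$\mathbb E_t[\mathrm{stab}_t]\le\min\left\{8\sqrt{\frac{L|S||A|}t},\ \frac{48\Gamma_\pi(q_t)}{\sqrt t}+\frac{64L|S|}t\right\}.$$

**Lemma 9 (Lead).** *For each $t$ there is a random variable $Z_t\ge e$ with $\mathbb EZ_t\le15|S||A|$ and the following property. Whenever $\pi$ leads by $\Delta$ after $t-1\ge1$ episodes,*
$$\langle q_t,\Delta\rangle\le\frac{4H(q_t,q^\pi)}{\sqrt t}+2^{12}\Lambda^3\langle|q_t-q^\pi|,b_t\rangle,\qquad\text{where }\Lambda=\log\frac{96LZ_t}{\Delta_{\min}}.$$

*Proof of Theorem 1.* Apply Lemma 7 with $u=q^\pi$. Drop the negative term, use $H(q_t,u)\le H(q_t,q^{\pi'})+H(u,q^{\pi'})$, and apply Lemma 8 to $\pi'$. This bounds $\mathcal R_t$ by $c$ times the first entry of (5). The bound $H\le\sqrt{2L|S||A|}$ and Lemma 8(b) do the same for the second entry.

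For the third entry, suppose that $\pi$ leads by $\Delta$ after $t-1$ episodes, and write $V=V(\Delta)$. Lemma 9, Lemma 8(a) and $\Lambda\ge1$ give
$$\langle|q_t-u|,b_t\rangle\ge\frac{\langle q_t,\Delta\rangle}{2^{12}\Lambda^3}-\frac{\Gamma_\pi(q_t)}{\sqrt t}.$$
Now apply Lemma 8 to $\pi$, and use (4) and $L|S|\le V$:
$$\mathcal R_t\le109\sqrt{\frac{2V\langle q_t,\Delta\rangle}t}-\frac{\langle q_t,\Delta\rangle}{2^{12}\Lambda^3}+\frac{64V}t\le\frac{c\,\Lambda^3V}t.$$
The last step maximizes over the value of $\langle q_t,\Delta\rangle$.

Put $W_t=Z_t/(15|S||A|)$, so that $\mathbb EW_t\le1$. Since $V\ge L|S|/\Delta_{\min}$, we have $\Lambda\le\log(1440|A|V)+\log^+W_t$. If $W_t\le V^2$, then $V(\log^+W_t)^3\le8V\log^3V$. Otherwise $V(\log^+W_t)^3\le\sqrt{W_t}\log^3W_t\le cW_t$. Hence
$$\mathcal R_t\le\frac{c\,\big(V\log^3(|A|V)+W_t\big)}t.$$
This holds simultaneously for all admissible $\Delta$, so it holds with $V_t(\pi)$ in place of $V$.

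Thus $\mathcal R_t$ is at most $c$ times the minimum in (5), plus $cW_t/t$. The expectation of this last term is at most $c/t$. It is absorbed because every entry of the minimum is at least $1/t$. ∎

### A.1 Proofs of the corollaries

Corollary 2 follows by summing the second entry of (5). For Corollaries 3 and 5 we use the self-bounding argument, with an initial segment of episodes treated separately as in [14].

**Lemma 10.** *Let $\Delta$ be a gap function for $\pi^\star$, and let $\pi$ be deterministic. Suppose that*
$$\mathbb E\sum_{t\le n}\langle q'_t-q^\pi,\ell_t\rangle\ge\mathbb E\sum_{t\le n}\langle q_t',\Delta\rangle-C$$
*holds both for $q'_t=q_t$ and for $q'_t=q^\pi$. Let $M$ be the sum over $t\le n$ of the expected minimum of the first two entries of (5), with $\pi'=\pi^\star$. Then for every integer $k\ge0$, with $\lambda=\sum_{k<t\le n}1/t$,*
$$M=O\big(\sqrt{L|S||A|k}+V\lambda+\sqrt{VC\lambda}\big).$$

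*Proof.* The hypothesis and Theorem 1 at horizon $n$ give
$$\mathbb E\sum_{t\le n}\langle q_t+q^\pi,\Delta\rangle\le\mathrm{Reg}_n(\pi)+2C\le cM+2C.$$
By (4) and $D^2m_{\pi^\star}(q^\pi)\le V\langle q^\pi,\Delta\rangle$, the first entry is at most $2\sqrt{V\langle q_t+q^\pi,\Delta\rangle/t}+V/t$. Use this for $t>k$ and the second entry for $t\le k$. Cauchy–Schwarz and Jensen's inequality yield
$$M\le2\sqrt{L|S||A|k}+2\sqrt{V\lambda(cM+2C)}+V\lambda.$$
Solving for $M$ proves the claim. ∎

*Proof of Corollary 3.* Apply Lemma 10 with $\pi=\mathring\pi$, $n=T$ and $k=0$. ∎

*Proof of Corollary 4.* If $T\le t_0$, use Corollary 2. Otherwise, (3) at $n=T$ and $\mathbb E\xi_t=0$ imply $\mathrm{Reg}_T=\mathrm{Reg}_T(\pi^\star)$. Use the second entry of (5) for $t\le t_0$. For $t>t_0$, use the third entry with $V_t(\pi^\star)\le V$. ∎

*Proof of Corollary 5.* Let $C'=C/(1-\rho)$ and $t_0=\lfloor2C'/\Delta_{\min}\rfloor+1$. For $n\ge t_0$ we have $C_n\le\frac{1+\rho}2n\Delta_{\min}$. The $Q$-functions of $\pi^\star$ for the losses $\sum_{t\le n}\mu_t$ and $n\mu$ differ by at most $C_n/2$. By (1), $\pi^\star$ therefore leads by $\frac{1-\rho}2\Delta$ after $n$ episodes. So $V_t(\pi^\star)\le2V_\rho$ for $t>t_0$.

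Take $\pi=\pi^\star$ if $T>t_0$, and $\pi=\mathring\pi$ otherwise. In both cases $\mathrm{Reg}_T=\mathrm{Reg}_T(\pi)$. The episodes $t>t_0$ contribute $O(V_\rho\log^3(|A|V_\rho)\log T)$ to (5).

For the remaining episodes, let $n=\min\{T,t_0\}$ and $C''=3C'+1$. Then $C_n\le C''$ and $n\le C''/\Delta_{\min}$. For any $\mathcal F_{t-1}$-measurable $q'_t\in\Omega$,
$$\mathbb E\sum_{t\le n}\langle q_t'-q^{\pi^\star},\ell_t\rangle=\mathbb E\sum_{t\le n}\langle q_t'-q^{\pi^\star},\mu_t\rangle\ge\mathbb E\sum_{t\le n}\langle q'_t,\Delta\rangle-C''.$$
When $n=T$, replacing $\pi^\star$ by $\mathring\pi$ can only increase the left side. So Lemma 10 applies to $\pi$ with $C''$ in place of $C$.

Choose $k=\lfloor VC''/(L|S||A|)\rfloor$. Since $V\ge L|S|/\Delta_{\min}$, we have $k+1\ge n/|A|$, and hence $\lambda\le1+\log|A|$. The first $n$ episodes thus contribute $O(V\log|A|+\sqrt{VC''\log|A|})$. Substituting $VC''=3V_\rho C+V$ completes the proof. ∎

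*Proof of Corollary 6.* The mean is constant, so $\mathrm{Reg}_T=\mathrm{Reg}_T(\pi^\star)$. Take $\xi_t=0$. By (1), $\pi^\star$ leads by $\Delta/2$ after $n$ episodes whenever
$$\Big\|\frac1n\sum_{t\le n}\ell_t-\mu\Big\|_\infty\le\frac{\Delta_{\min}}{4L}.$$
By Chebyshev's inequality and a union bound over pairs, this fails with probability at most $t_0/n$, where $t_0=16\kappa L^2|S||A|/\Delta_{\min}^2$.

In episode $t=n+1$, use the third entry of (5) when this event holds and the second entry when it fails. Use the second entry also for $t=1$. The second entries sum in expectation to at most
$$\sqrt{L|S||A|}\Big(1+\sum_{n\ge1}n^{-1/2}\min\{1,t_0/n\}\Big)=O\big(\sqrt{L|S||A|t_0}\big).\qquad∎$$

### A.2 Properties of the estimator

**Lemma 11.** *Fix a pair $i$ and omit it from the notation. For all $t$:*

*(a) $\sqrt t\le\sigma_t\le t$ and $\sum_{\tau\le t}g_\tau\le\sigma_t$.*

*(b) $b_t\le\sigma_t/(16t)$ and $\sum_{\tau\le t}b_\tau\le\sigma_t/8$.*

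*(c) $\mathbb E_t\widehat\ell_t=(1+\ell_t)(1-g_t)$. Moreover, $0\le\widehat\ell_t\le2\mathbb I_t\min\{\sigma_t,1/q_t\}$ and $\mathbb E_t\widehat\ell_t^{\,2}\le4\sigma_tg_t\le4/q_t$.*

*Proof.* (a) Since $0<g_t\le1$, we have $1\le\sigma_t\le t$ and $\sum_{\tau\le t}g_\tau=\sigma_{t+1}-1\le\sigma_t$. Since $q_t\le1$,
$$\sigma_{t+1}^2-\sigma_t^2\ge2\sigma_tg_t\ge\frac{2\sigma_t}{1+\sigma_t}\ge1,$$
which gives $\sigma_t^2\ge t$.

(b) The first claim follows from $f(x)\le x$. For the second, $f$ is increasing, $f(1)=1$, and $\sigma_\tau\le\min\{\tau,\sigma_t\}$ for $\tau\le t$. Hence
$$16\sum_{\tau\le t}b_\tau\le\int_0^\infty f\big(\min\{1,\sigma_t/y\}\big)\,dy=\sigma_t+\int_{\sigma_t}^\infty\frac{\sigma_t\,dy}{y\log^2(ey/\sigma_t)}=2\sigma_t.$$

(c) All claims follow from $\widehat\ell_t=(1+\ell_t)\mathbb I_t\sigma_tg_t$, $\mathbb E_t\mathbb I_t=q_t$, and $q_t\sigma_tg_t=1-g_t\le1$. ∎

## Appendix B: Proof of Lemma 7

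We first bound the combined effect of the bias and the penalty on a single pair.

**Lemma 12.** *Fix a pair, omit it from the notation, and let $u\in[0,1]$. Write $\delta_t=q_t-u$, with positive and negative parts $\delta_t^+$ and $\delta_t^-$. Then, with all sums over $t\le T$,*
$$\sum_t\delta_t\big((1+\ell_t)g_t-b_t\big)\le28\sum_t\sqrt{|\delta_t|/t}-\sum_t|\delta_t|\,b_t.$$

*Proof.* We have
$$\delta_t\big((1+\ell_t)g_t-b_t\big)+|\delta_t|b_t\le2\delta_t^+g_t-\delta_t^-g_t+2\delta_t^-b_t.$$
It therefore suffices to prove
$$\sum_t\delta_t^+g_t\le14\sum_t\sqrt{\delta_t^+/t},\tag{6}$$
$$2\sum_t\delta_t^-b_t\le\sum_t\delta_t^-g_t+\sum_t\sqrt{\delta_t^-/t}.\tag{7}$$

*Proof of (6).* Let $\nu_t=\frac1t\sum_{\tau\le t}\sqrt{\delta_\tau^+}$ and $y=u+4\nu_t^2$. At least half of the indices $\tau\le t$ satisfy $\sqrt{\delta_\tau^+}\le2\nu_t$. For these indices $q_\tau\le y$, and so $g_\tau\ge1/(1+y\sigma_t)$. By Lemma 11(a), $\sigma_t(1+y\sigma_t)\ge t/2$. Hence one of two cases holds.

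- If $\sigma_t\ge t/4$, then $g_t\le1/(2\sqrt{q_t\sigma_t})\le1/\sqrt{q_tt}$. As $\delta_t^+\le q_t$, this gives $\delta_t^+g_t\le\sqrt{\delta_t^+/t}$.
- If $y\sigma_t^2\ge t/4$, then $1/\sigma_t\le(2\sqrt u+4\nu_t)/\sqrt t$. When $\delta_t^+>0$, both $u$ and $\delta_t^+$ are at most $q_t$. Therefore $\delta_t^+g_t\le\delta_t^+/(q_t\sigma_t)\le(2\sqrt{\delta_t^+}+4\nu_t)/\sqrt t$.

Finally, $\sum_{t\ge\tau}t^{-3/2}\le3/\sqrt\tau$ gives $\sum_t\nu_t/\sqrt t\le3\sum_t\sqrt{\delta_t^+/t}$. This proves (6).

*Proof of (7).* We may assume $u>0$, since otherwise $\delta_t^-=0$. Call $t$ *large* if $u\sigma_t^2\ge6t$. If $t$ is not large, Lemma 11(b) and $\delta_t^-\le u$ give
$$2\delta_t^-b_t\le\frac{\delta_t^-}8\sqrt{\frac6{ut}}\le\sqrt{\delta_t^-/t}.$$
If no episode is large, we are done. Otherwise let $n\le T$ be the last large episode. By Lemma 11(b), $2\sum_{t\le n}\delta_t^-b_t\le u\sigma_n/4$.

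It remains to show that $\sum_t\delta_t^-g_t\ge u\sigma_n/4$. Summing $\sigma_{t+1}^2-\sigma_t^2\le2\sigma_tg_t+1$ gives $\sum_{t<n}\sigma_tg_t\ge(\sigma_n^2-n)/2$. Using also $\sigma_t\le\sigma_n$, $q_t\sigma_tg_t\le1$ and $u\le1$,
$$\sum_{t<n}\delta_t^-g_t\ge\frac1{\sigma_n}\sum_{t<n}(u-q_t)\sigma_tg_t\ge\frac1{\sigma_n}\Big(\frac{u\sigma_n^2}2-\frac{3n}2\Big)\ge\frac{u\sigma_n}4.$$
The last step holds because $n$ is large. ∎

*Proof of Lemma 7.* Let
$$\psi_t(q)=\Big\langle q,\sum_{\tau\le t}b_\tau\Big\rangle-2\sqrt t\sum_i\sqrt{q(i)},$$
with $\psi_0=G_0=0$. Then $F_t=G_{t-1}+\psi_t-\psi_{t-1}$, and so
$$\langle q_t,\widehat\ell_t\rangle=\mathrm{stab}_t+\min_\Omega G_t-F_t(q_t)\le\mathrm{stab}_t+\min_\Omega G_t-\min_\Omega G_{t-1}-(\psi_t-\psi_{t-1})(q_t).$$
Sum over $t$ and use $\min_\Omega G_T\le G_T(u)=\sum_t\langle u,\widehat\ell_t\rangle+\sum_t(\psi_t-\psi_{t-1})(u)$. Since $\sqrt t-\sqrt{t-1}\le1/\sqrt t$ and $\sqrt{q_t(i)}-\sqrt{u(i)}\le\sqrt{|q_t(i)-u(i)|}$, we obtain
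$$\sum_t\langle q_t-u,\widehat\ell_t\rangle\le\sum_t\Big(\mathrm{stab}_t+\frac{2H(q_t,u)}{\sqrt t}-\langle q_t-u,b_t\rangle\Big).$$
The vectors $q_t$ and $u$ have the same total mass, so Lemma 11(c) gives
$$\langle q_t-u,\ell_t\rangle=\mathbb E_t\langle q_t-u,\widehat\ell_t\rangle+\langle q_t-u,(1+\ell_t)g_t\rangle.$$
Combine the last two displays, take expectations, and apply Lemma 12 to every pair. ∎

## Appendix C: Proof of Lemma 8

Throughout this appendix, $j$ ranges over $X\setminus X_\pi$, a set of at most $|S|$ pairs. Let $p(j|i)$ be the probability of visiting $j$ when starting with $i$ and then following $\pi$. For $i\in X_\pi$ and $q\in\Omega$, define
$$r_{ij}=|p(j|i)-p(j|i^\pi)|,\qquad\Phi_j=\sum_{i\in X_\pi}q(i)r_{ij}.$$
Then $r_{ij}\le1$ and $\sum_jr_{ij}\le2L$. Writing $m=m_\pi(q)$, we get
$$\sum_j\Phi_j\le2Lm,\qquad\sum_j\sqrt{\Phi_j}\le\sqrt{2L|S|m}.\tag{8}$$

**Part (a).** Applying (1) to the indicator of $j$ gives $|q(j)-q^\pi(j)|\le\Phi_j$. Also, $q^\pi$ vanishes on $X_\pi$. By (8),
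$$\|q-q^\pi\|_1\le(1+2L)m,\qquad H(q,q^\pi)\le\sum_{i\in X_\pi}\sqrt{q(i)}+\sqrt{2L|S|m}.$$
If $q$ comes from a deterministic policy, it has at most $|S|$ nonzero entries, so the last sum is at most $\sqrt{|S|m}$. All claims follow from $B\ge1$ and $D\ge\sqrt{L|S|}$.

**Part (b).** Write $q=q_t$. By first-order optimality of $q$, every $q'\in\Omega$ satisfies
$$G_t(q)-G_t(q')\le\langle q-q',\widehat\ell_t\rangle-\sqrt t\sum_i\frac{\big(\sqrt{q'(i)}-\sqrt{q(i)}\big)^2}{\sqrt{q(i)}}.$$
Call $z:X\to\mathbb R$ *admissible* if $\langle q-q',z\rangle=\langle q-q',\widehat\ell_t\rangle$ for all $q'\in\Omega$, and $z(i)\ge-\frac12\sqrt{t/q(i)}$ for all $i$.

Substitute an admissible $z$ for $\widehat\ell_t$ above, and put $y=\sqrt{q(i)}-\sqrt{q'(i)}$. The term of pair $i$ becomes
$$2\sqrt{q(i)}\,z(i)\,y-\Big(z(i)+\sqrt{t/q(i)}\Big)y^2\le2\sqrt{q(i)}\,z(i)\,y-\tfrac12\sqrt{t/q(i)}\,y^2.$$
Maximizing over $y$ gives
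$$\mathrm{stab}_t\le\frac2{\sqrt t}\sum_iq(i)^{3/2}z(i)^2.\tag{9}$$
The vector $z=\widehat\ell_t$ is admissible. Lemma 11(c) then gives the first bound:
$$\mathbb E_t[\mathrm{stab}_t]\le8\sum_i\sqrt{q(i)/t}\le8\sqrt{L|S||A|/t}.$$

For the second bound, fix $w\in(0,1]$ and let
$$J=\big\{j\in X\setminus X_\pi:\ \Phi_j\le wq(j)\ \text{ and }\ q(j)\ge16L^2/t\big\}.$$
Let $h$ equal $\widehat\ell_t$ outside $J$ and zero on $J$. Let $\alpha$ vanish outside $X_\pi$, and for $i\in X_\pi$ set
$$\alpha(i)=\sum_{j\in J}\big(p(j|i)-p(j|i^\pi)\big)\widehat\ell_t(j).$$

We claim that $z=h+\alpha$ is admissible. The required identity is (1), applied to the restriction of $\widehat\ell_t$ to $J$. For the lower bound, note that $h\ge0$. For $i\in X_\pi$ and $j\in J$, we have $\sqrt{q(i)}\,r_{ij}\le\sqrt{\Phi_j}\le\sqrt{q(j)}$. At most $L$ pairs are visited, so
$$\sqrt{q(i)}\,|\alpha(i)|\le\sum_{j\in J}\frac{2\mathbb I_t(j)}{\sqrt{q(j)}}\le\frac{\sqrt t}2.$$
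This proves the claim.

At most $L$ terms in $\alpha(i)$ are nonzero, so Cauchy–Schwarz and Lemma 11(c) give $\mathbb E_t\alpha(i)^2\le4L\sum_{j\in J}r_{ij}^2/q(j)$. By (9) and $z^2\le2h^2+2\alpha^2$,
$$\mathbb E_t[\mathrm{stab}_t]\le\frac{16}{\sqrt t}\Big(\sum_{i\notin J}\sqrt{q(i)}+LK\Big),\qquad K=\sum_{i\in X_\pi}\sum_{j\in J}\frac{q(i)^{3/2}r_{ij}^2}{q(j)}.$$
By the definition of $J$ and (8),
$$\sum_{i\notin J}\sqrt{q(i)}\le\sum_{i\in X_\pi}\sqrt{q(i)}+\sqrt{\frac{2L|S|m}w}+\frac{4L|S|}{\sqrt t}.$$

We bound $K$ in two ways.

- Since $q(i)r_{ij}\le\Phi_j\le q(j)$ for $j\in J$, we have $K\le2L\sum_{i\in X_\pi}\sqrt{q(i)}$.
- Since $q(i)^{3/2}r_{ij}^2\le(q(i)r_{ij})^{3/2}$, we have $K\le\sum_{j\in J}\Phi_j^{3/2}/q(j)\le w\sqrt{2L|S|m}$.

For $(B,D)=(L^2,\sqrt{L|S|})$, take $w=1$ and the first bound. For $(B,D)=(1,L^{5/6}\sqrt{|S|})$, take $w=L^{-2/3}$ and the second. In both cases
$$\sum_{i\notin J}\sqrt{q(i)}+LK\le3\Gamma_\pi(q)+\frac{4L|S|}{\sqrt t},$$
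which finishes the proof. ∎

## Appendix D: Proof of Lemma 9

**Lemma 13.** *For each $t$ there is a random variable $Z_t\ge e$ with $\mathbb EZ_t\le15|S||A|$ such that, for all $i\in X$,*
$$\Big|\widehat L_t(i)-\sum_{\tau<t}\big(1+\mu_\tau(i)\big)\Big|\le8\,\sigma_t(i)\log\frac{tZ_t}{\sigma_t(i)}.$$

*Proof.* Fix a pair and omit it from the notation. By Lemma 11(c), the quantity inside the absolute value equals
$$N+\Xi-\sum_{\tau<t}(1+\ell_\tau)g_\tau+\sum_{\tau\le t}b_\tau,\qquad N=\sum_{\tau<t}\big(\widehat\ell_\tau-\mathbb E_\tau\widehat\ell_\tau\big),\quad\Xi=\sum_{\tau<t}\xi_\tau.$$
By Lemma 11(a,b), the two explicit sums together contribute at most $2\sigma_t$ in absolute value. Hoeffding's lemma gives $\mathbb E\exp(|\Xi|/\sqrt t)\le2\sqrt e$.

To control $N$, let $y_k=2^{-k}t$ for $k\ge0$. Let $\chi_\tau$ be the indicator of $\sigma_\tau\le y_k$, and define
$$N_k=\sum_{\tau<t}Y_\tau,\qquad Y_\tau=\frac{\chi_\tau\big(\widehat\ell_\tau-\mathbb E_\tau\widehat\ell_\tau\big)}{2y_k}.$$
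Lemma 11(c) gives $|Y_\tau|\le1$ and $\mathbb E_\tau Y_\tau^2\le\chi_\tau g_\tau/y_k$. The latter bound is $\mathcal F_{\tau-1}$-measurable. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\sum_{\tau\le n}\big(\pm Y_\tau-\chi_\tau g_\tau/y_k\big)\Big)$$
is a supermartingale in $n$ for either sign. Lemma 11(a), applied at the last $\tau<t$ with $\chi_\tau=1$, gives $\sum_{\tau<t}\chi_\tau g_\tau\le y_k$. Hence $\mathbb E\exp|N_k|\le2e$.

Now define
$$Z_t=\sum_{i\in X}\Big(\exp\frac{|\Xi(i)|}{\sqrt t}+\sum_{k\ge0}2^{-k}\exp|N_k(i)|\Big).$$
Then $Z_t\ge3$ and $\mathbb EZ_t\le(2\sqrt e+4e)|X|\le15|S||A|$.

For a given pair, choose $k$ with $y_k/2<\sigma_t\le y_k$. Then $N=2y_kN_k$ and $2^k\le t/\sigma_t$, so $|N|\le4\sigma_t\log(tZ_t/\sigma_t)$. Also $|\Xi|\le\sqrt t\log Z_t\le\sigma_t\log Z_t$. Adding the three contributions and using $\log(tZ_t/\sigma_t)\ge1$ proves the lemma. ∎

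*Proof of Lemma 9.* Take $Z_t$ from Lemma 13. Write $u=q^\pi$, $\delta=q_t-u$ and $x_i=\sigma_t(i)/t\in(0,1]$. First-order optimality of $q_t$ gives
$$\langle\delta,\widehat L_t\rangle\le\sqrt t\sum_i\frac{\delta(i)}{\sqrt{q_t(i)}}\le\sqrt t\,H(q_t,u).$$
Combine this with (3) at $q=q_t$, Lemma 13, and $\sum_i\delta(i)=0$. Dividing by $t$ and using $t-1\ge t/2$ yields
$$\frac12\langle q_t,\Delta\rangle\le\frac{H(q_t,u)}{\sqrt t}+8\sum_i|\delta(i)|\,x_i\log\frac{Z_t}{x_i}.\tag{10}$$
We split the sum at the threshold
$$\bar x=\frac1{Z_t}\Big(\frac{\Delta_{\min}}{96L}\Big)^2.$$

If $x_i\le\bar x$, the inequality $\log y\le\sqrt y$ gives
$$x_i\log\frac{Z_t}{x_i}\le\sqrt{x_iZ_t}\le\frac{\Delta_{\min}}{96L}.$$
By Lemma 8(a), these pairs contribute to the right side of (10) at most
$$8\cdot3Lm_\pi(q_t)\cdot\frac{\Delta_{\min}}{96L}\le\frac14\langle q_t,\Delta\rangle.$$

If $x_i>\bar x$, then $\log(e/x_i)\le\log(Z_t/x_i)\le\log(Z_t/\bar x)=2\Lambda$. Since $x_i=16\,b_t(i)\log^2(e/x_i)$, we get
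$$8x_i\log\frac{Z_t}{x_i}\le2^{10}\Lambda^3\,b_t(i).$$

Substituting both bounds into (10) gives
$$\frac14\langle q_t,\Delta\rangle\le\frac{H(q_t,u)}{\sqrt t}+2^{10}\Lambda^3\langle|\delta|,b_t\rangle,$$
which is the claim. ∎
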